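\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb}
\usepackage{hyperref}

\DeclareMathOperator*{\essinf}{ess\,inf}
\newcommand{\E}{\mathbf{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\T}{\mathcal{T}}
\newtheorem{assumption}{Assumption}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}

\title{A Short Proof of Posterior Convergence with\\
Dependent Data and Misspecified Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
  Shalizi (2009) gave conditions under which a posterior concentrates on the
  hypotheses of least Kullback-Leibler divergence rate, when the data are
  dependent and every hypothesis is wrong.  I give a short proof of this
  theorem and of the accompanying growth-rate and large deviations results.
  The $t$-th root of an integrated likelihood ratio is an $L^t$ norm, so
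  Minkowski's inequality gives its exact limit on each stage of the sieve.  The
  denominator in Bayes's rule then needs no argument of its own, and one
  first-moment bound handles the hypotheses outside the sieve.  Taken
  literally, the printed theorem is false, and I prove it under two further
  conditions which its original proof uses tacitly.  Neither can be dropped,
  and both hold whenever the original growth-rate and large deviations
  conclusions do.  If divergence rates are finite and uniform convergence is
  understood along the moving sieve, both are automatic and the theorem follows
  as printed.
\end{abstract}

\section{Introduction}

A Bayesian learner puts a prior $\Pi_0$ on a family $\Theta$ of stochastic
processes, observes $X_1, X_2, \ldots$, and after $t$ steps holds the posterior
$\Pi_t$.  Suppose that the data come from a process $P$ which lies outside
$\Theta$ and has no independence or Markov structure.  Where does $\Pi_t$ go?
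If the likelihood of each $\theta$, relative to that of $P$, decays like
$e^{-th(\theta)}$, then Laplace's method suggests that $\Pi_t(A)$ decays like
$e^{-t[h(A)-h(\Theta)]}$, where $h(A)$ is the essential infimum of $h$ on $A$.
The obstacle is that likelihoods need not approach their rates uniformly in
$\theta$.

For independent data, the standard approach goes back to Schwartz
\cite{Schwartz}.  In the form given by Barron, Schervish and Wasserman
\cite{BSW} it has three parts: a lower bound on the denominator in Bayes's
rule, by way of Fubini's theorem and Fatou's lemma; an upper bound on the
numerator over a sieve; and a first-moment bound off the sieve.  Misspecified
models were studied by Berk \cite{Berk66,Berk70} and, in infinite dimensions,
by Kleijn and van der Vaart \cite{KvdV}.

Shalizi \cite{Shalizi} carried the three-part argument over to general
dependent data.  (I mark his numbered statements with an S.)  His main result,
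Theorem S3, says that $\Pi_t(A) \to 0$ almost surely when $h(A) > h(\Theta)$.
Theorems S2 and S4 give the exponential rates of the posterior density and of
$\Pi_t(A)$.  The proofs of these three results run through eleven lemmas.
Later, Miller \cite[Theorem 2]{Miller} proved concentration on Schwartz's
pattern, assuming a uniform bound over all suboptimal hypotheses in place of a
sieve, and Su and Mukherjee \cite{SM} treated compact parameter spaces by large
deviations methods.

The closest recent work is that of Mildner \cite{Mildner}.  He reports that
Theorems S2--S6 are stated incorrectly, and gives counterexamples in his
Appendix B.  In particular, he points out that Assumption S5 can be read in two
ways and leaves the set $I = \{h=\infty\}$ uncontrolled.  His own consistency
result (Theorem 3.4) allows general loss functions and assumes a one-sided
weak-$L^p$ bound on the sieve.  Like Shalizi's, his development includes a
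quantifier-reversal lemma and separate estimates for the denominator.

This paper proves Theorems S2--S4 without the first of the three parts.  On
taking $t$-th roots, integrated likelihoods become $L^t(\Pi_0)$ norms, and one
use of Minkowski's inequality finds their exact limits on each fixed stage of
the sieve, away from $I$ (Lemma \ref{lem:norm}).  That single computation
serves for numerator and denominator alike.  The only other ingredient is the
first-moment bound (Lemma \ref{lem:tail}).  Neither tool is mine.  The
$L^t$-norm device comes from Berk's work on independent data
\cite{Berk66,Berk70}; Shalizi uses it in Lemma S6, but only on the limit
$e^{-h}$ and only for an upper bound.  The first-moment bound is essentially
the one in \cite{BSW} and Lemma S4.  The contribution here is to see that these
two suffice.

I do not prove the literal statement of Theorem S3, because it is false.  Its
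proof applies Assumption S6, which concerns $\Theta$, to a subset $A$, and it
treats $I$ as harmless.  Assumption \ref{ass:settle} below supplies just these
two things, and every other hypothesis is taken in its original form or a
weaker one.  Neither addition can be dropped (\S\ref{sec:application}).  Both
hold whenever the conclusions of Theorems S2 and S4 do (Theorem
\ref{thm:converse}).  Finally, if $\Pi_0(I)=0$ and Assumption S5 is given the
stronger of its two readings, both are automatic, and Theorems S2--S4 follow
exactly as printed (Corollary \ref{cor:diagonal}).

\section{Preliminaries and Notation}

The data $X_1, X_2, \ldots$ have law $P$, to which $\E$ and ``a.s.'' refer.
Hypotheses are indexed by a measurable space $(\Theta,\T)$ carrying a
non-random prior probability $\Pi_0$.  For each $t$, the laws of $X_1^t$ under
$P$ and under $\theta$ have densities $p$ and $f_\theta$ with respect to a
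common measure.  The likelihood ratio $R_t(\theta) = f_\theta(X_1^t)/p(X_1^t)$
therefore satisfies $\E R_t(\theta) \leq 1$.  Writing
$\Pi_0(R_tA) = \int_A R_t\,d\Pi_0$, the posterior is
$\Pi_t(A) = \Pi_0(R_tA)/\Pi_0(R_t)$.  If the prior has a finite density
$\pi_0$, the posterior has density $\pi_t = \pi_0R_t/\Pi_0(R_t)$.

Let $\|\cdot\|_t$ be the norm of $L^t(\Pi_0)$, and put
\[
r_t = R_t^{1/t}, \qquad N_t(A) = \Pi_0(R_tA)^{1/t} = \|r_t\one_A\|_t .
\]
Bayes's rule now reads
\begin{equation}
  \Pi_t(A)^{1/t} = \frac{N_t(A)}{N_t(\Theta)}, \qquad
  \pi_t(\theta)^{1/t} = \pi_0(\theta)^{1/t}\,\frac{r_t(\theta)}{N_t(\Theta)} .
  \label{eq:bayes}
\end{equation}
(The denominator is a.s.\ finite, since $\E\,\Pi_0(R_t)\le 1$, and it is a.s.\
positive for large $t$ by Lemma \ref{lem:main}.)  The set function $N_t$ is
increasing, and
\begin{equation}
  N_t(B\cup C) \leq 2^{1/t}\max\{N_t(B),N_t(C)\} .
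  \label{eq:max}
\end{equation}

\subsection{Example}
\label{sec:example}

One family of models will serve to test the assumptions in
\S\ref{sec:application}.  It plays no part in the proofs.  As in the
inconsistency example of \cite{BSW}, the idea is that many bad hypotheses can
average to the truth.

Let $P$ be fair coin-tossing on $\{0,1\}$, regarded as a process on the
alphabet $\{0,1,2\}$.  Fix $q\in[0,1)$ and positive sequences
$1=a_0\geq a_1\geq\cdots$ and $1=b_1>b_2>\cdots\to 0$.  Every hypothesis makes
the observations independent, and puts on the symbol 2 whatever probability is
not assigned below.
\begin{itemize}
\item The hypothesis $\theta_*$ gives each of 0 and 1 probability
  $a_s/(2a_{s-1})$ at time $s$, so that $R_t(\theta_*)=a_t$.  Its prior mass is
  $1/2$.
\item For each binary word $w$ of length $|w|=n\geq 1$, the hypothesis
  $\theta_w$ gives probability $3/4$ to $w_s$ and $1/4$ to $1-w_s$ at times
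  $s\leq n$.  Afterwards it gives each of 0 and 1 probability $q/2$.  Its prior
  mass is $2^{-n-1}(b_n-b_{n+1})$.
\end{itemize}
Let $W$ be the set of all the $\theta_w$.  On every binary sample path, the
average of $R_t(\theta_w)$ over the words of length $n$ is $1$ if $t\leq n$ and
$q^{t-n}$ otherwise.  Hence
\begin{equation}
  \frac{b_t}{2} \leq \Pi_0(R_tW) \leq \Pi_0(R_t) \leq 1, \qquad
  \Pi_t(W) \geq \frac{b_t}{a_t+b_t} .
  \label{eq:example}
\end{equation}

\subsection{Assumptions}

The first four assumptions are Shalizi's.

\begin{assumption}
  Each $R_t$ is jointly measurable in $X_1^t$ and $\theta$.
  \label{ass:meas}
\end{assumption}

\begin{assumption}
  The divergence rate $h(\theta)=\lim_t t^{-1}\E[-\log R_t(\theta)]$ exists in
  $[0,\infty]$ for every $\theta$, and is a measurable function of $\theta$.
\end{assumption}

\begin{assumption}
  For each $\theta$, $t^{-1}\log R_t(\theta)\to -h(\theta)$ a.s.
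  \label{ass:aep}
\end{assumption}

Let $h(A)=\essinf_{\theta\in A}h(\theta)$, taken with respect to $\Pi_0$ and
equal to $\infty$ for null sets.  Put $I=\{\theta: h(\theta)=\infty\}$, and
note that $h(A\setminus I)=h(A)$ always.

\begin{assumption}
  $\Pi_0(I)<1$; equivalently, $h(\Theta)<\infty$.
  \label{ass:finite}
\end{assumption}

We may thus set $J(\theta)=h(\theta)-h(\Theta)$ and $J(A)=h(A)-h(\Theta)$.
Next comes the sieve.

\begin{assumption}
  There are non-random sets $G_1,G_2,\ldots\in\T$ such that
  \begin{enumerate}
  \item $\Pi_0(G_t^c)\leq\alpha e^{-\beta t}$ for some $\alpha>0$ and
    $\beta>h(\Theta)$;
  \item for each $n$, a.s., the convergence in Assumption \ref{ass:aep} is
    uniform on $G_n\setminus I$.
  \end{enumerate}
  \label{ass:sieve}
\end{assumption}

{\em Comment:} This is weaker than Assumption S5, which asks for
$\beta>2h(\Theta)$, for $G_t\to\Theta$, and for $h(G_t)\to h(\Theta)$.
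(Mildner also removes the factor 2.)  The last requirement and Assumption S7
are both instances of
\begin{equation}
  h(A)\leq h(A\cap G_n)\to h(A) \qquad\text{for all } A\in\T,
  \label{eq:essinf}
\end{equation}
which holds as soon as $\Pi_0(G_n^c)\to 0$.  Indeed, if $c>h(A)$ then
$A\cap\{h<c\}$ has positive prior mass, and so does its intersection with $G_n$
for large $n$.

The last assumption concerns a particular set $A\in\T$.  Its first part says
that the moving sieve does no better on $A$ than its fixed stages do.

\begin{assumption}[for the set $A$]
  Almost surely,
  \begin{enumerate}
  \item $\limsup_t N_{t+1}(A\cap G_t)\leq\sup_n\limsup_t N_t(A\cap G_n)$;
  \item $\limsup_t N_t(A\cap G_n\cap I)\leq e^{-h(A)}$ for every $n$.
  \end{enumerate}
  \label{ass:settle}
\end{assumption}

{\em Comment 1:} Assumption S6 is phrased through last-entry times.  In the
present notation it is the case $A=\Theta$ of the following: for each
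$\delta>0$, a.s.\ for all large $t$,
\begin{equation}
  N_s(A\cap G_t)\leq e^{\delta}\limsup_u N_u(A\cap G_t)
  \qquad\text{for all } s>t .
  \label{eq:lastentry}
\end{equation}
Taking $s=t+1$ and letting $\delta\downarrow 0$ gives part 1.  The proof of
Theorem S3 uses \eqref{eq:lastentry} for the set $A$ in that theorem.

{\em Comment 2:} Part 2 is vacuous when $\Pi_0(A\cap I)=0$.  It also holds if
$t^{-1}\log R_t\to-\infty$ uniformly on each $G_n\cap I$.  Lemma S10 tries to
arrange such uniformity by Egorov's theorem, but Egorov's sets depend on the
sample path, and the first-moment bound needs non-random sets.

{\em Comment 3:} The sieve may be chosen afresh for each $A$.  Just after
Assumption S7, Shalizi proposes a variant of his hypotheses in which each $A$
has its own sieve $G_{t,A}$, satisfying Assumptions S5 and S6 for the prior
restricted to $A$.  When $\Pi_0(I)=0$, this variant implies Assumptions
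\ref{ass:sieve} and \ref{ass:settle} for the sets
$(A\cap G_{t,A})\cup(G_t\setminus A)$.

\section{Results}

The statements are collected here, and the proofs follow in
\S\S\ref{sec:control}--\ref{sec:converse}.  Theorem \ref{thm:main} is the main
result, and corresponds to Theorem S3.  Theorems \ref{thm:density} and
\ref{thm:ldp} correspond to Theorems S2 and S4.  For $A\in\T$, let
\[
\beta_A=-\limsup_t t^{-1}\log\Pi_0(A\setminus G_t) \;\geq\; \beta .
\]

\begin{theorem}
  Suppose that Assumptions \ref{ass:meas}--\ref{ass:sieve} hold, that $A$
  satisfies Assumption \ref{ass:settle}, and that $h(A)>h(\Theta)$.  Then
  $\Pi_t(A)\to 0$ a.s.  More precisely, a.s.,
  \[
  \limsup_t t^{-1}\log\Pi_t(A)\leq h(\Theta)-\min\{h(A),\beta_A\}<0 .
  \]
  \label{thm:main}
\end{theorem}

\begin{theorem}
  Suppose that Assumptions \ref{ass:meas}--\ref{ass:sieve} hold and that
  $\Theta$ satisfies Assumption \ref{ass:settle}.  Then for each $\theta$ with
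  $\pi_0(\theta)>0$,
  \[
  t^{-1}\log\pi_t(\theta)\to-J(\theta)\quad\text{a.s.}
  \]
  \label{thm:density}
\end{theorem}

\begin{theorem}
  Suppose that Assumptions \ref{ass:meas}--\ref{ass:sieve} hold, that $\Theta$
  and $A$ satisfy Assumption \ref{ass:settle}, and that $\beta_A\geq h(A)$.
  Then
  \[
  t^{-1}\log\Pi_t(A)\to-J(A)\quad\text{a.s.}
  \]
  \label{thm:ldp}
\end{theorem}

Theorem S4 asks for $\beta_A\geq 2h(A)$.  The weaker condition used here is met
if $h(A)\leq\beta$, or if $A\subseteq G_t$ for all large $t$.  The next result
is a converse to the last two.

\begin{theorem}
  Suppose that Assumptions \ref{ass:meas}--\ref{ass:sieve} hold.  If the
  conclusion of Theorem \ref{thm:density} is true, then $\Theta$ satisfies
  Assumption \ref{ass:settle}.  If the conclusion of Theorem \ref{thm:ldp} is
  also true for a set $A$, then $A$ satisfies Assumption \ref{ass:settle}.
  \label{thm:converse}
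\end{theorem}

The uniformity in Assumption S5 can also be understood with the set and the
likelihood sharing one index:
\begin{equation}
  \sup_{\theta\in G_t\setminus I}
  \left|t^{-1}\log R_t(\theta)+h(\theta)\right|\to 0\quad\text{a.s.}
  \label{eq:diagonal}
\end{equation}

\begin{corollary}
  Replace part 2 of Assumption \ref{ass:sieve} by \eqref{eq:diagonal}.  Then
  Theorems \ref{thm:main}--\ref{thm:ldp} hold with Assumption \ref{ass:settle}
  for a set replaced by the condition that the set meet $I$ in prior measure
  zero.  In particular, on this reading Theorems S2--S4 hold as printed
  whenever $\Pi_0(I)=0$, even without Assumptions S6 and S7.
  \label{cor:diagonal}
\end{corollary}

\subsection{Control of the Integrated Likelihood}
\label{sec:control}

The first lemma deals with a fixed stage of the sieve, and the second with what
lies outside the sieve.  The third puts them together.

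\begin{lemma}
  Under Assumptions \ref{ass:meas}--\ref{ass:sieve}, for every $A\in\T$ and
  every $n$, a.s.,
  \[
  \lim_t N_t\bigl((A\cap G_n)\setminus I\bigr)=e^{-h(A\cap G_n)} .
  \]
  The supremum of these limits over $n$ is $e^{-h(A)}$.
  \label{lem:norm}
\end{lemma}

\textsc{Proof:} Let $B=(A\cap G_n)\setminus I$.  Since $h\geq 0$, Assumption
\ref{ass:sieve} makes $r_t\to e^{-h}$ uniformly on $B$, a.s.  By Minkowski's
inequality,
\[
\Bigl|\,N_t(B)-\|e^{-h}\one_B\|_t\Bigr|\leq\sup_B|r_t-e^{-h}|\to 0 .
\]
On a probability space the $L^t$ norms of a bounded function tend to its
$L^\infty$ norm, and here $\|e^{-h}\one_B\|_\infty=e^{-h(A\cap G_n)}$.  The
last claim follows from \eqref{eq:essinf}. $\Box$

\begin{lemma}
  Under Assumption \ref{ass:meas}, for any non-random sets $B_t\in\T$, a.s.,
  \[
  \limsup_t N_t(B_t)\leq\limsup_t\Pi_0(B_t)^{1/t} .
  \]
  \label{lem:tail}
\end{lemma}

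\textsc{Proof:} Let $c$ be a rational number exceeding the right-hand side.  By
Tonelli's theorem and $\E R_t(\theta)\leq 1$,
\[
\E\sum_t\bigl(N_t(B_t)/c\bigr)^t\leq\sum_t c^{-t}\,\Pi_0(B_t)<\infty .
\]
So the random series converges a.s., and $N_t(B_t)<c$ for all large $t$. $\Box$

\begin{lemma}
  Under Assumptions \ref{ass:meas}--\ref{ass:sieve}, for every $A\in\T$, a.s.,
  \begin{equation}
    \liminf_t N_t(A)\geq e^{-h(A)} .
    \label{eq:lower}
  \end{equation}
  If $A$ satisfies Assumption \ref{ass:settle}, then also, a.s.,
  \begin{equation}
    \limsup_t N_t(A)\leq e^{-\min\{h(A),\beta_A\}} .
    \label{eq:upper}
  \end{equation}
  \label{lem:main}
\end{lemma}

\textsc{Proof:} Since $N_t$ is increasing, \eqref{eq:lower} is immediate from
Lemma \ref{lem:norm}.  The same lemma, with part 2 of Assumption
\ref{ass:settle} and \eqref{eq:max}, gives
$\limsup_tN_t(A\cap G_n)\leq e^{-h(A)}$ for every $n$.  Part 1 of the
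assumption and Lemma \ref{lem:tail} then give, respectively,
\[
\limsup_t N_{t+1}(A\cap G_t)\leq e^{-h(A)},\qquad
\limsup_t N_{t+1}(A\setminus G_t)\leq e^{-\beta_A} .
\]
Combining these by \eqref{eq:max} yields \eqref{eq:upper}. $\Box$

\subsection{Convergence and Large Deviations of the Posterior}

It remains to substitute into Bayes's rule.

\medskip\noindent\textsc{Proof of Theorem \ref{thm:main}:} In \eqref{eq:bayes},
apply \eqref{eq:upper} to $A$ and \eqref{eq:lower} to $\Theta$.  Almost surely,
\[
\limsup_t\Pi_t(A)^{1/t}\leq e^{h(\Theta)-\min\{h(A),\beta_A\}} ,
\]
which is less than 1 because $h(A)$ and $\beta_A$ both exceed $h(\Theta)$.
$\Box$

\medskip\noindent\textsc{Proof of Theorems \ref{thm:density} and
\ref{thm:ldp}:} When $\beta_A\geq h(A)$ the bounds \eqref{eq:lower} and
\eqref{eq:upper} agree, so $N_t(A)\to e^{-h(A)}$ a.s.  Since
$\beta>h(\Theta)$, this applies to $\Theta$, and $N_t(\Theta)\to
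e^{-h(\Theta)}>0$.  Also $r_t(\theta)\to e^{-h(\theta)}$ a.s., by Assumption
\ref{ass:aep}.  Insert these limits in \eqref{eq:bayes} and take logarithms.
$\Box$

\subsection{The Role of Assumption \ref{ass:settle}}
\label{sec:converse}

Both remaining proofs use the fact that, by Lemma \ref{lem:norm}, the
right-hand side in part 1 of Assumption \ref{ass:settle} is a.s.\ at least
$e^{-h(A)}$.

\medskip\noindent\textsc{Proof of Theorem \ref{thm:converse}:} By Assumption
\ref{ass:finite} there is a $\theta\notin I$ with $\pi_0(\theta)>0$.  The
conclusion of Theorem \ref{thm:density} at this $\theta$, with \eqref{eq:bayes}
and Assumption \ref{ass:aep}, gives $N_t(\Theta)\to e^{-h(\Theta)}$ a.s.  The
conclusion of Theorem \ref{thm:ldp} then gives $N_t(A)\to e^{-h(A)}$ a.s.  For
any set $A$ with this last property, $\Theta$ included, monotonicity bounds
both left-hand sides in Assumption \ref{ass:settle} by $e^{-h(A)}$. $\Box$

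\medskip\noindent\textsc{Proof of Corollary \ref{cor:diagonal}:} Pass to the
sieve $G_n'=\bigcap_{t\geq n}G_t$.  By \eqref{eq:diagonal}, convergence is
uniform on each $G_n'\setminus I$.  For every $A\in\T$,
\[
\Pi_0(A\setminus G_n)\leq\Pi_0(A\setminus G_n')
\leq\sum_{t\geq n}\Pi_0(A\setminus G_t),
\]
so summing a geometric series shows that the new sieve satisfies Assumption
\ref{ass:sieve}, with the same $\beta$ and the same $\beta_A$.  Now let
$\Pi_0(A\cap I)=0$.  Part 2 of Assumption \ref{ass:settle} is vacuous.  Since
$G_t'\subseteq G_{t+1}$,
\[
N_{t+1}(A\cap G_t')\leq e^{-h(A)}+\sup_{G_{t+1}\setminus I}|r_{t+1}-e^{-h}| ,
\]
and the last term tends to zero a.s.\ by \eqref{eq:diagonal}.  This gives part
1, so Theorems \ref{thm:main}--\ref{thm:ldp} apply with the sieve $G_t'$.
$\Box$

\subsection{Application to the Example}
\label{sec:application}

Three choices of the constants in \S\ref{sec:example} show that the hypotheses
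of Theorem \ref{thm:main} are needed.  The first two also refute Theorem S3 as
printed.  I include them to keep the paper self-contained, and claim no
priority over \cite{Mildner} for that failure.

In each case $\Theta$ is countable, and Assumptions
\ref{ass:meas}--\ref{ass:finite} hold with $h=-\log q$ on $W$ and
$h(\Theta)=h(\theta_*)=-\lim_t t^{-1}\log a_t<h(W)$.  The sieves increase to
$\Theta$, so \eqref{eq:essinf} holds, and with it Assumption S7 and the last
part of Assumption S5.

\paragraph{Part 1 of Assumption \ref{ass:settle} is needed for $A$, and not
just for $\Theta$.}
Take $q=1/2$, $a_t=(t+1)^{-2}$, $b_t=1/t$ and
$G_t=\{\theta_*\}\cup\{\theta_w:|w|<2^t\}$.  Then $h(\Theta)=0$ and $I$ is
empty.  Each $G_n$ is finite, so convergence on it is uniform, and
$\Pi_0(G_t^c)=2^{-t-1}$, so we may take $\beta=\log 2>2h(\Theta)$.  Since
$a_s/2\leq\Pi_0(R_sG_t)\leq 1$, we have $N_s(G_t)\leq 1=\lim_uN_u(G_t)$ for all
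$s$ and $t$, which gives Assumption S6.  Thus Assumptions S1--S7 hold, with
uniformity read stage by stage.  Yet $\Pi_t(W)\to 1$, by \eqref{eq:example}.

\paragraph{Part 2 of Assumption \ref{ass:settle} is needed.}
Take $q=0$, $a_t=2^{-t}$, $b_t=1/t$ and $G_t=\Theta$.  Now $I=W$ and
$G_t\setminus I=\{\theta_*\}$, so Assumption S5 holds on either reading, with
any $\beta$.  By \eqref{eq:example}, $N_s(W)$ and $N_s(\Theta)$ are at most 1
and tend to 1, so \eqref{eq:lastentry} holds for both $W$ and $\Theta$.  Again
$\Pi_t(W)\to 1$.  Theorem S2 fails here too, because
$t^{-1}\log\Pi_t(\{\theta_*\})\to-\log 2$ although $J(\theta_*)=0$.

\paragraph{The inequality $\beta>h(\Theta)$ must be strict.}
Take $q=0$, $a_t=2^{-t}$, $b_t=2^{1-t}$ and
$G_t=\{\theta_*\}\cup\{\theta_w:|w|<t\}$.  Then $\Pi_0(G_t^c)=2^{-t}$, so
Assumption \ref{ass:sieve} holds except that $\beta=\log 2=h(\Theta)$.  The set
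$W$ satisfies Assumption \ref{ass:settle}, since $N_s(W\cap G_t)=0$ for
$s\geq t$.  But $\Pi_t(W)\geq 2/3$ for every $t$.

\section{Discussion}

The usual lower bound on the denominator starts from pointwise convergence of
the likelihoods.  It must therefore exchange ``for each $\theta$, almost
surely'' with ``almost surely, for almost every $\theta$'', and then pass a
limit through an integral.  This is the work of Lemmas S1--S3, and it is
repeated for subsets in Lemma S11.  Under Shalizi's hypotheses the work is
unnecessary.  Fixed stages of the sieve already contain nearly optimal
hypotheses of positive prior mass, and convergence on them is uniform.  The
computation which bounds the numerator from above thus bounds the denominator
from below as well.  What is left of Lemmas S4--S8 is contained in
\S\ref{sec:control}.  Lemmas S9 and S10, which concern $I$, are replaced by a
hypothesis, as they must be: the second case of the example contradicts Lemma
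S10.

The shortcut relies on the uniform convergence in Assumption S5.  It does not
recover results which do without it, such as the one-sided Theorem S1 or
Mildner's theorem for general losses.  Nor have I addressed prediction and
rates of contraction (Theorems S5 and S6); for the latter, see \cite{Mildner}.

Assumption \ref{ass:settle} is, like Assumption S6, awkward to check directly.
Theorem \ref{thm:converse} shows that this is a feature of the problem and not
of the proof.  Given Assumptions \ref{ass:meas}--\ref{ass:sieve}, any condition
which delivers the exponents $J(\theta)$ and $J(A)$ must imply it.  (I make no
such claim for the bare statement $\Pi_t(A)\to 0$.)  In applications the
natural route is Corollary \ref{cor:diagonal}, which reduces the matter, for
finite divergence rates, to a uniform ergodic theorem along a sieve with
exponentially small complements.

\end{document}
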